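# Agafonov Inequalities for Finite-State Dimension: Computable for Two Selectors, Uncomputable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agafonov's theorem says that every infinite subsequence selected from a normal sequence by a finite automaton is normal. Bienvenu, Gimbert and Pulari extended it to an inequality between the finite-state dimensions of a sequence, a selected subsequence and its complement. We ask for all linear relations of this kind, for selectors that share a strongly connected automaton and sequences whose selection densities exist. These relations are governed by a compact convex set. For one or two selectors we determine this set by a block-entropy formula with an explicit rate of convergence.

Our main result is that no effective description exists for three selectors. No algorithm, given three selectors with constant densities $\lambda_1,\lambda_2,\lambda_3$, approximates to a prescribed precision the least $c$ such that every sequence $X$ satisfies
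$$\dim_{\rm FS}(X)+\lambda_1\dim_{\rm FS}(\mathcal S_1(X))\le \lambda_2\operatorname{Dim}_{\rm FS}(\mathcal S_2(X))+\lambda_3\operatorname{Dim}_{\rm FS}(\mathcal S_3(X))+c .$$
The proof is a reduction from the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

## 1 Introduction

The finite-state dimension of an infinite sequence, defined by Dai, Lathrop, Lutz and Mayordomo [9], is the number of bits per symbol that finite automata cannot predict or compress away. It has a dual, the strong dimension [3], and both can be expressed through block entropies [5, 13, 18]. The sequences of dimension $1$ are the normal ones [5, 17].

Agafonov [1] proved that finite-state selection preserves normality. Below dimension $1$, selection can raise or lower the dimension, and one would like to know by how much. Bounds for arithmetic progressions were given in [16]. Bienvenu, Gimbert and Pulari [4] treated every irreducible selector $\mathcal S$. They proved that
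$$\dim_{\rm FS}(X)\le\lambda_{\mathcal S}\dim_{\rm FS}(\mathcal S(X))+(1-\lambda_{\mathcal S})\operatorname{Dim}_{\rm FS}(\mathcal S^c(X))+\varepsilon$$
whenever $\dim_{\rm FS}(X)$ is close enough to $1$, where $\lambda_{\mathcal S}$ is the stationary mass of the selecting states. This raises the problem of finding the complete quantitative form of Agafonov's theorem: given some selectors, which combinations of dimensions can occur?

Our first result solves this problem for two selectors on a strongly connected automaton, and so for a selector and its complement. We record the attainable dimensions and selection densities in a compact convex set, the *selection spectrum*. Theorem 2 determines it to within $O(\log m/m)$ from the paths of length $m$ of the automaton. No closeness to normality is assumed. For any number of selectors, the best constant is also computable when $\dim_{\rm FS}(X)$ stands alone on the left of the inequality (Theorem 3).

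Our second and main result is that one more term on the left destroys computability. Theorem 4 states that no algorithm, given three selectors, approximates the best constant in
$$\dim_{\rm FS}(X)+\lambda_1\dim_{\rm FS}(\mathcal S_1(X))\le \lambda_2\operatorname{Dim}_{\rm FS}(\mathcal S_2(X))+\lambda_3\operatorname{Dim}_{\rm FS}(\mathcal S_3(X))+c. \tag{1}$$
This holds even if each $\mathcal S_i$ selects from every sequence with density equal to its stationary mass $\lambda_i$. It also holds if we only consider sequences of dimension at least $1-\delta$, for any fixed rational $\delta\in(0,1)$. We build selectors whose nearly extremal sequences must encode finite permutation actions of a free group. Optimizing over such actions is undecidable by a theorem of Bowen, Chapman, Lubotzky and Vidick [6, 7], which strengthens $\mathsf{MIP}^*=\mathsf{RE}$ [11].

The closest earlier work lies in information theory. Körner and Marton [12] studied the images of a set under two memoryless channels (see also [8, Chapter 15]). Our first result reduces to a noiseless case of their problem. Li [14] proved that conditional information inequalities are undecidable, and the unconditional case followed in [19, 20]. Those theorems concern exact validity and use many variables. Whether the best constants, normalized by the total entropy, can be approximated is left open in [21]. Uncomputability of capacities has recently been reported for multi-user, Gaussian and quantum channels [2, 22, 23]. We know [2] only through a citation, and we claim no priority for the idea that a regularized entropy can be uncomputable. What we establish is the exact threshold for finite-state selection, using four entropy terms and no noise or independence assumption.

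Lutz's Normality–Dimension Thesis, discussed in [4], predicts that theorems on normality are special cases of theorems on dimension. Our results show how far this can be made effective for Agafonov's theorem.

## 2 Preliminaries

Logarithms are in base $2$, $[n]=\{1,\dots,n\}$, and $h_{\rm b}$ is the binary entropy function. We write $d_H$ for Hamming distance and $\bar d$ for Hamming distance divided by length. Maps defined on letters are applied to tuples letter by letter.

A *self-coupling* of a random variable $Z$ is a jointly distributed pair $(Z,\tilde Z)$ whose two members have the law of $Z$. A tilde marks objects computed from the second member. A self-coupling of a function of $Z$ *extends* to one of $Z$, by drawing the two members independently from their conditional laws.

We use three standard facts.

**(F1) Marton's inequality [15].** Every random $A\in\{0,1\}^J$ can be coupled with a uniform $U\in\{0,1\}^J$ so that $\mathbb E\,d_H(A,U)\le\sqrt{|J|\,(|J|-H(A))}$.

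**(F2) The Friedgut–Kalai–Naor theorem [10].** If $F:\{\pm1\}^J\to\{\pm1\}$ has Fourier weight at least $1-\xi$ in degree one, then $F$ agrees with a coordinate or its negation outside a set of measure $O(\xi)$. The constant is absolute.

**(F3) Random binning [8, Chapter 17].** Let $V,C_1,\dots,C_r$ be finite random variables and $0\le t\le\min_iH(V\mid C_i)$. For $n$ independent copies, there are functions $B_n$ of $V^n$ such that $H(B_n)$ and all $H(B_n\mid C_i^n)$ equal $nt+o(n)$.

### 2.1 Finite-State Dimension

For $X\in\{0,1\}^\infty$, let $H_L(X{\upharpoonright}n)$ be the entropy of the empirical distribution of the overlapping blocks of length $L$ in the prefix $X{\upharpoonright}n$. We use the characterization [3, 5, 13, 18]
$$\dim_{\rm FS}(X)=\inf_L\liminf_n\frac{H_L(X{\upharpoonright}n)}L,\qquad \operatorname{Dim}_{\rm FS}(X)=\inf_L\limsup_n\frac{H_L(X{\upharpoonright}n)}L .$$
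Suppose the frequencies of all words converge along some sequence of prefixes. They then define a stationary measure $\nu$, with entropy rate
$$h(\nu)=\inf_L H_L(\nu)/L=\lim_r\,(H_{r+1}(\nu)-H_r(\nu)).$$
It follows that $\dim_{\rm FS}(X)\le h(\nu)\le\operatorname{Dim}_{\rm FS}(X)$. Both are equalities if the frequencies converge along all prefixes.

### 2.2 Finite-State Selectors

Our automata are deterministic and strongly connected, with state set $Q$ and initial state $q_0$. A *selector* $\mathcal S$ on an automaton is given by a set of selecting states, and it outputs the symbols read in those states. We write $\mathcal S(X)$ for its output on $X$ and $\mathcal S(P)$ for its output along a finite path $P$.

Fix selectors $\mathcal S_1,\dots,\mathcal S_k$ on one automaton, and let $\mathcal S_0$ select in every state. The *density* of $\mathcal S_i$ on $X$ is $\lambda_i(X)=\lim_n|\mathcal S_i(X{\upharpoonright}n)|/n$, if this limit exists. A dimension multiplied by a zero density is read as $0$.

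**Definition 1 (Selection spectrum).** A sequence $X$ is *regular* if all its densities exist and $\dim_{\rm FS}(\mathcal S_i(X))=\operatorname{Dim}_{\rm FS}(\mathcal S_i(X))$ for each $0\le i\le k$ with $\lambda_i(X)>0$. Its *profile* is
$$(h_0,\dots,h_k,\lambda_1,\dots,\lambda_k),\qquad \lambda_i=\lambda_i(X),\quad h_i=\lambda_i\dim_{\rm FS}(\mathcal S_i(X)).$$
The *selection spectrum* $\operatorname{Spec}(\mathcal S_1,\dots,\mathcal S_k)$ is the closure of the set of profiles of regular sequences.

To *compute* a compact set means to produce, for each rational $\varepsilon>0$, a finite set of rational points within Hausdorff distance $\varepsilon$ of it.

**Definition 2 (Block selector).** Consider the automaton that reads its input in blocks of length $m$ and remembers the part of the current block read so far. A selector on it is a *block selector* if it selects the same positive number $l$ of bits from every block.

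A block selector has density $l/m$ on every sequence. This is also the stationary mass of its selecting states.

### 2.3 Subgroup Tests

Let $G$ be a nonempty finite set, and let $B_r$ be the ball of radius $r$ in the free group on $G$.

**Definition 3 (Subgroup test [6]).** A *test* is a triple $T=(G,r,\psi)$, where $r\ge1$ and $\psi$ maps subsets of $B_r$ to rationals in $[0,1]$. The value of a right action $\pi$ of the free group on $[n]$ is
$$\operatorname{val}(T,\pi)=\frac1n\sum_{i=1}^n\psi(\{u\in B_r: i\cdot u=i\}).$$
The *sofic value* $\operatorname{val}(T)$ is the supremum over all $n$ and $\pi$.

In [6], a test is a rational distribution over finitely many $\{0,1\}$-valued challenges. Averaging the challenges gives the form above.

**Theorem 1 ([6, 7]).** *No algorithm, given a test $T$ and a rational $\varepsilon>0$, computes $\operatorname{val}(T)$ to within $\varepsilon$.*

## 3 A Block-Entropy Characterization of the Selection Spectrum

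We first pass from a single sequence to random paths of the automaton.

**Lemma 1.** *For every $X$ there are random paths $P_m$ of length $m$, for $m\ge1$, and numbers $\lambda_i,h_i$, for $0\le i\le k$, with the following properties.*

1. *The law of $P_m$ is a limit point of the empirical distributions of the consecutive length-$m$ pieces of the run on $X$, and $\lambda_i$ is a limit point of $|\mathcal S_i(X{\upharpoonright}n)|/n$.*
2. *$\mathbb E|\mathcal S_i(P_m)|=\lambda_im$, and $H(\mathcal S_i(P_m))/m\to h_i$.*
3. *$\lambda_i\dim_{\rm FS}(\mathcal S_i(X))\le h_i\le\lambda_i\operatorname{Dim}_{\rm FS}(\mathcal S_i(X))$.*

*Proof.* By a diagonal argument, choose prefix lengths along which all quantities in item 1 converge. We may also assume that the word frequencies in each output with $\lambda_i>0$ converge. Fix $i$, and put $W=\mathcal S_i(P_m)$ and $\lambda=\lambda_i$. Then $\mathbb E|W|=\lambda m$. If $\lambda=0$, then $W$ is empty and we take $h_i=0$.

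Otherwise, let $\nu$ be the limit measure of the output. It suffices to prove, for every $r$, that
$$\lambda m\,h(\nu)\le H(W)\le\log(m+1)+r+\lambda m\,(H_{r+1}(\nu)-H_r(\nu)),$$
since we can then take $h_i=\lambda h(\nu)$. Both bounds use the fact that $H(V)\le\mathbb E[-\log p(V)]$ for every subprobability $p$.

For the upper bound, describe $W$ by its length, its first $r$ bits, and its remaining bits coded with the order-$r$ conditional probabilities of $\nu$. Each word $u$ of length $r+1$ occurs in $W$ at most $\lambda m\,\nu(u)$ times on average. This gives the bound.

For the lower bound, write the output as $w_1w_2\cdots$, with one word for each piece of the run. Let $p$ be a positive distribution on the words of length at most $m$. Describe a window of length $L$ by its offset in the word $w_a$ where it starts, followed by the list $w_a,\dots,w_b$, where $w_b$ is the word in which it ends. For a fixed offset these lists form a prefix-free set. We may therefore charge the window $\log m-\sum_{j=a}^b\log p(w_j)$ bits. Each $w_j$ is charged to at most $L+m$ windows, so
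$$H_L(\nu)\le\log m+\frac{L+m}{\lambda m}\,\mathbb E[-\log p(W)].$$
Divide by $L$, let $L\to\infty$, and let $p$ tend to the law of $W$. ∎

Now regard the paths of length $m$ as letters. For a random tuple $A=(A_1,\dots,A_n)$ of such paths, which need not be consecutive, let $\mathcal S_i(A)$ be the tuple of outputs. Let $\Gamma_m$ be the closure of the set of all points
$$\frac1n\Big(H(A),\ \big(H(\mathcal S_i(A))\big)_{i\in[k]},\ \big(\textstyle\sum_j\mathbb E|\mathcal S_i(A_j)|\big)_{i\in[k]}\Big),$$
over all $n$ and $A$. Concatenating independent tuples shows that $\Gamma_m$ is convex.

**Lemma 2.** *For $m\ge2$, the Hausdorff distance between the spectrum and $\Gamma_m/m$ is $O(\log m/m)$, with a constant computable from the automaton and $k$. The spectrum is convex, and it contains the point given by Lemma 1 for every $X$.*

*Proof. (Forward direction.)* Cut the path $P_{nm}$ of Lemma 1 into $n$ paths of length $m$. The tuple of outputs is determined by their concatenation and their lengths, and the lengths cost at most $n\log(m+1)$ bits. The path is determined by its label and its first state. Letting $n\to\infty$, we find that the point of Lemma 1 is within $O(\log m/m)$ of $\Gamma_m/m$. For regular $X$, this point is the profile.

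*(Converse direction.)* The lengths of the closed walks at $q_0$ include all multiples of their greatest common divisor beyond a computable threshold. Hence all paths of length $m$ extend to closed walks at $q_0$ of a common length $m+O(1)$. The added prefix and suffix depend only on the endpoints of the path.

Given a random tuple $A$, extend its entries in this way and concatenate them. Let $X$ be the label of an infinite concatenation of independent copies of the resulting walk. By the ergodic theorem, almost surely all densities exist and all outputs of positive density have convergent word frequencies. So $X$ is regular.

Compute its profile by Lemma 1, using pieces made of many whole copies. Given the endpoints and output lengths of the original paths, the concatenated output and the tuple of original outputs determine each other. This side information costs $O(\log m)$ bits per path. The profile is therefore within $O(\log m/m)$ of the point of $\Gamma_m/m$ defined by $A$.

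The last two assertions follow by letting $m\to\infty$. ∎

The spectrum thus also controls sequences that are not regular. For $a_i,b_i\ge0$, Lemmas 1 and 2 give
$$\sup_X\sum_{i=0}^k\lambda_i(X)\big(a_i\dim_{\rm FS}(\mathcal S_i(X))-b_i\operatorname{Dim}_{\rm FS}(\mathcal S_i(X))\big)=\max_{\operatorname{Spec}}\sum_{i=0}^k(a_i-b_i)h_i, \tag{2}$$
where $X$ ranges over all sequences whose densities exist.

The definition of $\Gamma_m$ involves tuples of unbounded length. For two selectors, single paths are enough. Let $R_m$ be the set of points
$$(u_0+u_1+u_2+w,\ u_1+w,\ u_2+w,\ \mathbb E|Y|,\ \mathbb E|Z|),$$
where $P$ is a random path of length $m$, $Y=\mathcal S_1(P)$, $Z=\mathcal S_2(P)$, and $u_0,u_1,u_2,w\ge0$ satisfy
$$u_0\le H(P\mid Y,Z),\qquad u_1+w\le H(Y),\qquad u_2+w\le H(Z),\qquad w\ge I(Y;Z). \tag{3}$$

**Theorem 2.** *For two selectors on a strongly connected automaton, $\operatorname{Spec}(\mathcal S_1,\mathcal S_2)$ is within Hausdorff distance $O(\log m/m)$ of $\operatorname{conv}(R_m)/m$, with a constant computable from the automaton. In particular, the spectrum is computable from the selectors.*

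*Proof.* We show that $\Gamma_m=\operatorname{conv}(R_m)$. For a tuple $A$ with outputs $Y,Z$, replace the three entropy coordinates by the four coordinates
$$(u_0,u_1,u_2,w)=\tfrac1n\big(H(A\mid Y,Z),\ H(Y\mid Z),\ H(Z\mid Y),\ I(Y;Z)\big).$$
Let $\Gamma'$ be the resulting closed convex set, and let $R'$ be the compact set defined by (3). Both keep the two length coordinates. It suffices to prove $\Gamma'=\operatorname{conv}(R')$.

*(Forward direction.)* By convexity, conditioning all entropies on a further variable keeps a point in $\Gamma'$. Take independent copies of $A$ and condition on a bin index from (F3).

- Binning $A$ against $(Y,Z)$ lowers only $u_0$, by any $t\le u_0$.
- Binning $Y$ against $Z$ lowers only $u_1$, by any $t\le u_1$. The same holds symmetrically for $u_2$.
- Binning $(Y,Z)$ against $Y$ and against $Z$ changes $(u_1,u_2,w)$ to $(u_1-t,u_2-t,w+t)$, for any $t\le\min(u_1,u_2)$.

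These operations extend to all of $\Gamma'$ by continuity. Starting from $n=1$, they produce all of $R'$.

*(Converse direction.)* Consider a linear functional $F=p_0u_0+p_1u_1+p_2u_2+pw+(\text{length terms})$. We show that $\sup_{\Gamma'}F\le\max_{R'}F$. The set $R'$ is closed under setting any $u_i$ to zero, so we may assume $p_0,p_1,p_2\ge0$.

Suppose first that $p\ge0$. Write $p=r_1+r_2+r_3$ with $0\le r_1\le p_1$, $0\le r_2\le p_2$ and $r_3=\max(0,p-p_1-p_2)$. The entropy part of $nF$ is at most
$$p_0H(A\mid Y,Z)+r_1H(Y)+r_2H(Z)+(p_1-r_1)H(Y\mid Z)+(p_2-r_2)H(Z\mid Y)+r_3\min(H(Y),H(Z)).$$
By subadditivity and concavity, each term is at most $n$ times its value for the single path $A_j$, with $j$ uniform in $[n]$. The resulting bound on $F$ is attained in $R'$. If $r_3=0$, use the entropies of that path. If $r_3>0$, apply the third operation with maximal $t$.

Now suppose that $p<0$. The entropy part of $nF$ equals
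$$p_0H(A\mid Y,Z)+(p_1+p_2-p)H(Y,Z)-(p_2-p)H(Y)-(p_1-p)H(Z).$$
Let $U_j$ list the pairs $(Y_i,Z_i)$ with $i<j$. Then
$$H(Y,Z)=\sum_jH(Y_j,Z_j\mid U_j),\qquad H(A\mid Y,Z)\le\sum_jH(A_j\mid Y_j,Z_j,U_j).$$
Also $H(Y)\ge\sum_jH(Y_j\mid U_j)$, and likewise for $Z$. So $F$ is at most an average of its values on single paths.

Lemma 2 now gives the distance bound. The set $R_m$ is computable, because it is parametrized by the law of $P$ and the relative amounts of the four operations, with an explicit modulus of continuity. ∎

A path is determined by its first state together with its outputs under $\mathcal S$ and $\mathcal S^c$. Hence $h_0\le h_1+h_2$ on $\operatorname{Spec}(\mathcal S,\mathcal S^c)$. For regular sequences, this is the inequality of [4] with the actual density in place of the stationary mass. Theorem 2 supplies all the other constraints.

**Theorem 3.** *Given any number of selectors on a strongly connected automaton and rationals $a_i\ge0$, one can compute to any precision the least $c$ such that*
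$$\dim_{\rm FS}(X)\le\sum_{i=1}^ka_i\lambda_i(X)\operatorname{Dim}_{\rm FS}(\mathcal S_i(X))+c$$
*for all $X$ whose densities exist.*

*Proof.* We use the usual tensorization argument. We have $H(A)=\sum_jH(A_j\mid A_{<j})$ and $H(\mathcal S_i(A))\ge\sum_jH(\mathcal S_i(A_j)\mid A_{<j})$. The maximum of $h_0-\sum_ia_ih_i$ over $\Gamma_m$ is therefore attained with $n=1$, and so it is computable. Apply Lemma 2 and (2). ∎

## 4 Three Selectors and Uncomputability

The reduction has two stages. We first express the sofic value through the entropy of random words subject to a constraint on pairs of words. We then enforce this constraint by selection. Three lemmas precede the main theorem.

### 4.1 Rigidity of Contractions of the Cube

For weights $w$ on a finite set $J$, put $d_w(U,\tilde U)=\sum_xw_x\mathbf 1[U_x\ne\tilde U_x]$.

**Lemma 3.** *Let $w,w':J\to[1,3/2]$ have equal sums. Suppose any two distinct values taken by these functions differ by at least $\theta\in(0,1/2]$. Let $U,V\in\{\pm1\}^J$ be random, with $U$ uniform. Assume that $\sum_x(\mathbb EV_x)^2\le\xi$, and that every self-coupling of $(U,V)$ satisfies*
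$$\mathbb E\,d_{w'}(V,\tilde V)\le\mathbb E\,d_w(U,\tilde U)+\xi .$$
*Then there are a permutation $\sigma$ of $J$ and signs $c_x$ such that*
$$\sum_x\Pr[V_x\ne c_xU_{\sigma x}]+\#\{x:w'_x\ne w_{\sigma x}\}=O(\xi/\theta),$$
*with an absolute constant.*

*Proof.* Put $f_x(U)=\mathbb E[V_x\mid U]$. Let $L_x$ be its degree-one part, and put $\gamma_x=1-\mathbb EL_x^2$. Obtain $\tilde U$ by flipping each coordinate of $U$ independently with probability $1/4$, and extend this coupling to $(U,V)$. Then
$$\mathbb E[V_x\tilde V_x]=\sum_{I\subseteq J}2^{-|I|}\hat f_x(I)^2\le(\mathbb EV_x)^2+\frac{1-\gamma_x}2+\frac{\gamma_x}4 .$$
Thus $\Pr[V_x\ne\tilde V_x]\ge\frac14+\frac{\gamma_x}8-\frac12(\mathbb EV_x)^2$. Since the weights have equal sums, the hypotheses give $\sum_x\gamma_x\le14\xi$.

We have $\mathbb E(V_x-L_x)^2=\gamma_x$. Let $F_x\in\{\pm1\}$ be the sign of $L_x$. Then $\Pr[V_x\ne F_x]\le\gamma_x$. Also $|F_x-L_x|\le|V_x-L_x|$, so $F_x$ has weight at least $1-\gamma_x$ in degree one. By (F2), there are a map $\tau:J\to J$ and signs $c_x$ such that the probabilities $p_x=\Pr[V_x\ne c_xU_{\tau x}]$ have sum $O(\xi)$.

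Put $\omega_y=\sum_{x:\tau x=y}w'_x$ and $I=\{y:\omega_y>w_y\}$. Now obtain $\tilde U$ by flipping exactly the coordinates in $I$. If $\tau x\in I$, then $\Pr[V_x\ne\tilde V_x]\ge1-2p_x$. Hence
$$\sum_{y\in I}(\omega_y-w_y)\le\xi+3\sum_xp_x .$$
Since $\sum_y\omega_y=\sum_yw_y$, we get $\sum_y|\omega_y-w_y|=O(\xi)$. A term of this sum is at least $\theta$ unless $y$ has exactly one preimage $x$ and $w'_x=w_y$. Keep $\tau$ on these preimages and extend it to a permutation. This changes $O(\xi/\theta)$ values. ∎

### 4.2 Encoding a Subgroup Test

Fix a test $T=(G,r,\psi)$ and an integer $b\ge1$. Write $B=B_r$, and put
$$t=b\big(1+2|B|(b+4)\big),\qquad \eta=\frac1{6|G|\,r\,t\,|B|^2}.$$
Let $s$ be a large integer, to be fixed in Lemma 4. Put $W=s^2$ and $K=s^6$.

A *view* is a map $v:B\to\{0,1\}^t$. It is meant to list the labels that one point of an action sees around itself. For $a\in G$, define
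$$c_a^+(v)=\big(v(u),v(au)\big)_{u\in B_{r-1}},\qquad c_a^-(v)=\big(v(a^{-1}u),v(u)\big)_{u\in B_{r-1}} .$$
These describe the $a$-edge leaving the point and the $a$-edge entering it.

A *port* is a pair $(a,\pm)$ with $a\in G$. A *control letter* consists of a view $v$ and, for each port, two *tags* $\mu,\mu'\in\{0,1\}^s$ and two *probes* $\rho,\rho'\in\{0,1\}^K$. The set of control letters is thus $\mathcal Z=\{0,1\}^{z_0}$, where $z_0=t|B|+4|G|(s+K)$.

The port $(a,\pm)$ has *input colour* $(a,\pm,c_a^\pm(v))$ and *output colour* $(a,\mp,c_a^\pm(v))$. Number the possible pairs $(a,c)$ by $p=0,\dots,P-1$. Give the colour $(a,-,c)$ the weight $1+\eta\frac{2p}{2P}$, and give $(a,+,c)$ the weight $1+\eta\frac{2p+1}{2P}$. Distinct colours have distinct weights, all in $[1,1+\eta]$. In every letter, the input weights and the output weights have the same sum.

If the two colours of a port have weights $w$ and $w'$, its *input signal* is $(\mu,w,\rho)$ and its *output signal* is $(\mu',w',\rho')$. On pairs of signals define
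$$k\big((\mu,w,\rho),(\tilde\mu,\tilde w,\tilde\rho)\big)=\begin{cases}\frac1K\sum_{l=1}^K|w\rho_l-\tilde w\tilde\rho_l|&\text{if }\mu=\tilde\mu,\\[3pt] W\big(3-4\bar d(\rho,\tilde\rho)\big)&\text{if }\mu\ne\tilde\mu.\end{cases}$$
This function is symmetric and vanishes on the diagonal. The first case will let us apply Lemma 3. The second will force the output probes to be unbiased.

For control letters, put
$$\kappa(z,\tilde z)=\sum_{\text{ports}}\big(k(\text{output signals})-k(\text{input signals})\big),\qquad \varphi(z)=\big\lfloor b\,\psi(\{u\in B:v(u)=v(1)\})\big\rfloor .$$
Extend $\kappa$ and $\varphi$ to $\mathcal Z^n$ by summing over positions. The *stretch* of a random $Z\in\mathcal Z^n$ is
$$\operatorname{str}(Z)=\max_{\text{self-couplings}}\mathbb E\,\kappa(Z,\tilde Z)\ \ge0 .$$
Finally, put $h^*=t+2|G|(s+K)$.

**Lemma 4.** *From $T$ and $b$ one can compute $s$ such that the following hold, with $C=(z_0+b)K^2$.*

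1. *For every action $\pi$ on $[n]$ there is a random $Z\in\mathcal Z^n$ with $H(Z)=h^*n$ and $\mathbb E\varphi(Z)\ge(b\operatorname{val}(T,\pi)-2)n$, whose output signals are a fixed permutation of its input signals.*
2. *For every $n$, every random $Z\in\mathcal Z^n$ satisfies*
$$H(Z)+\mathbb E\varphi(Z)\le(h^*+b\operatorname{val}(T)+4)\,n+C\operatorname{str}(Z).$$

*Proof. (Forward direction.)* Choose independent uniform labels $\ell(i)\in\{0,1\}^t$, and put $v_i(u)=\ell(i\cdot u)$. Choose all input tags and input probes uniformly and independently. Pair the port $(a,+)$ at $i$ with the port $(a,-)$ at $i\cdot a$, and let each port output the input tag and input probe of its partner.

Since $c_a^+(v_i)=c_a^-(v_{i\cdot a})$, each output signal equals the partner's input signal. The entropy is $h^*n$. The set $\{u:v_i(u)=v_i(1)\}$ differs from $\{u\in B:i\cdot u=i\}$ with probability at most $|B|2^{-t}\le1/b$. This proves item 1.

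*(Converse direction.)* Item 2 is immediate unless
$$H(Z)\ge(h^*-b)n\quad\text{and}\quad\operatorname{str}(Z)\le n/K^2,$$
so assume both. Let $N=2|G|n$ be the total number of ports, and put $\varepsilon=s^{-1/2}$. Below, the constants in $O(\cdot)$ are computable from $T$ and $b$, and do not depend on $s$, $n$ or $Z$. We choose $s$ large in terms of these constants.

The symbols $v,\mu,\mu',\rho,\rho'$ now denote the full arrays. Put $M=(\mu,\mu')$ and $\Theta=(M,v)$.

*Step 1: the input probes are nearly uniform.* Take two copies of $Z$ that are conditionally independent given $(\Theta,\rho)$. The input terms of $\kappa$ vanish, and the output term at port $j$ is at least $\bar d(\rho'_j,\tilde\rho'_j)$. So the expected fraction of bits where $\rho'$ and $\tilde\rho'$ differ is at most $K^{-2}$. Consequently,
$$H(\rho'\mid\Theta,\rho)\le H(\rho'\oplus\tilde\rho')\le KNh_{\rm b}(K^{-2})=O(\varepsilon n). \tag{4}$$
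It follows that
$$H(M)+H(v\mid M)+H(\rho\mid\Theta)\ge(t-b-O(\varepsilon))n+sN+KN. \tag{5}$$
In particular, $H(\rho\mid\Theta)\ge KN-O(sN)$.

Apply (F1) conditionally on $\Theta$ and use Jensen's inequality. We obtain a uniform array $U$, independent of $\Theta$, with $\mathbb E\sum_j\bar d(\rho_j,U_j)=O(N\sqrt{s/K})$. Let $Z^*$ be $Z$ with $\rho$ replaced by $U$. Every self-coupling of $Z^*$ extends to $(Z^*,Z)$, and $k$ is $4W$-Lipschitz for $\bar d$ in each probe. Therefore
$$\operatorname{str}(Z^*)\le\operatorname{str}(Z)+O\big(WN\sqrt{s/K}\big)=O(\varepsilon N),$$
which is at most $N/2$ for large $s$.

*Step 2: the output tags are nearly uniform.* Take any self-coupling of $\Theta$. Draw $U$ independently, let $\tilde U$ be its bitwise complement, and extend to $Z^*$. Put
$$F=\{j:\mu_j\ne\tilde\mu_j\},\qquad F'=\{j:\mu'_j\ne\tilde\mu'_j\},\qquad d_j=\bar d(\rho'_j,\tilde\rho'_j).$$
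The input term equals $-W$ on $F$ and is at most $3/2$ elsewhere. The output term equals $-W+4W(1-d_j)$ on $F'$ and is nonnegative elsewhere. Hence
$$\mathbb E|F|-\mathbb E|F'|+4\,\mathbb E\sum_{j\in F'}(1-d_j)\le 2N/W. \tag{6}$$

Apply (6) to copies of $\Theta$ that are conditionally independent given $\mu'$. Then $F'$ is empty, so $\mathbb E|F|\le2N/W$. The array $\mu$ is determined by $\tilde\mu$, the set $F$ and the tags on $F$. Thus
$$H(\mu\mid\mu')\le Nh_{\rm b}(2/W)+2sN/W=O(\varepsilon n). \tag{7}$$
Substituting in (5), and using $H(\rho\mid\Theta)\le KN$, gives $H(\mu')+H(v\mid M)\ge sN+(t-b-1)n$. Therefore
$$H(v\mid M)\ge(t-b-1)n,\qquad H(\mu')\ge sN-O(n). \tag{8}$$

*Step 3: the output probes are nearly unbiased.* A random $s$-bit word with largest atom $p$ has entropy at most $1+(1-p)s$ and collision probability at most $p$. By (8), independent copies of $\Theta$ therefore satisfy $N-\mathbb E|F'|=O(N/s)$.

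Take independent copies of $Z^*$. Since $U$ is uniform and independent of $\Theta$, the expected input term at $j$ is at most $W\Pr[j\in F]+3/2$. Two independent bits with the same law differ with probability at most $1/2$, so $\mathbb Ed_j\le1/2$. The expected output term is thus at least $W-3W\Pr[j\notin F']$. Summing over $j$ gives
$$\mathbb E|F|\ge N-3(N-\mathbb E|F'|)-2N/W=N-O(\varepsilon N).$$

Now use the coupling of Step 2 with independent copies of $\Theta$. The sets $F,F'$ have the laws just considered. So (6) gives $\mathbb E\sum_j(1-d_j)=O(\varepsilon N)$.

Let $J$ be the set of all $KN$ probe positions. Write the bits of $\rho'$ as signs $V_x$, $x\in J$, and put $g_x(\Theta)=\mathbb E[V_x\mid\Theta]$. Since $U$ is independent of $(\Theta,\tilde\Theta)$, Jensen's inequality gives
$$2\,\mathbb Eg_x(\Theta)^2\le\mathbb E\big(g_x(\Theta)+g_x(\tilde\Theta)\big)^2\le\mathbb E(V_x+\tilde V_x)^2=4\Pr[V_x=\tilde V_x].$$
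Hence $\sum_x\mathbb Eg_x(\Theta)^2=O(\varepsilon|J|)$.

*Step 4: matching the colours.* Give each $x\in J$ the weights $w_x,w'_x$ of its port. Given $\Theta$, all tags and weights are fixed, and
$$K\kappa=d_{w'}(V,\tilde V)-d_w(U,\tilde U).$$
The average stretch of the conditional laws of $Z^*$ is at most $\operatorname{str}(Z^*)$, because a mixture of their self-couplings is a self-coupling of $Z^*$. So Lemma 3 applies to each conditional law, with $\theta=\eta/(2P)$ and with $\xi$ of mean $O(\varepsilon|J|)$. It yields permutations $\sigma_\Theta$ and signs whose total error has mean $O(\varepsilon|J|)$.

We next remove the dependence on $v$. Take $\Theta,\tilde\Theta$ conditionally independent given $M$, draw $U=\tilde U$ independently, and extend to $Z^*$. Each input term is at most $\eta$, and each output term is at least $d_j$. So
$$\sum_x\Pr[V_x\ne\tilde V_x]\le(\eta+O(\varepsilon))|J|.$$
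Two distinct signed coordinates of $U$ differ with probability $1/2$. Therefore $\sigma_\Theta$ and $\sigma_{\tilde\Theta}$ differ at no more than $(2\eta+O(\varepsilon))|J|$ points on average. For each value of $M$, fix the best value of $\tilde v$. This gives a permutation $\sigma$, depending only on $M$, such that for large $s$
$$\mathbb E\,\#\{x:w'_x\ne w_{\sigma x}\}\le3\eta|J|. \tag{9}$$

*Step 5: extracting an action.* Fix a value of $M$ and a generator $a$. Write elements of $J$ as $(i,a,\pm,l)$, with $i\in[n]$ and $l\in[K]$. The relation $\sigma(i,a,+,l)=(i',a,-,l')$ defines a partial injection of $[n]\times[K]$. Extend it to a permutation and forget the second coordinate. The result is a $K$-regular bipartite multigraph on two copies of $[n]$.

Call an edge $(i,i')$ *consistent* if $c_a^+(v_i)=c_a^-(v_{i'})$. If $x=(i,a,+,l)$ satisfies $w'_x=w_{\sigma x}$, then the output colour at $x$ is the input colour at $\sigma x$. In that case $\sigma x$ has the form $(i',a,-,l')$ and the edge from $(i,l)$ is consistent.

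By König's theorem, the multigraph splits into $K$ perfect matchings. Let $a$ act by the matching that has the fewest inconsistent edges in expectation given $M$. This defines an action $\pi$ depending only on $M$. By (9), it has at most $3\eta N=6|G|\eta n$ inconsistent edges on average.

Put $\ell(i)=v_i(1)$. For $u\in B_{r-1}$, a consistent edge $(i,i\cdot a)$ gives
$$v_i(au)=v_{i\cdot a}(u),\qquad v_{i\cdot a}(a^{-1}u)=v_i(u).$$
By induction on the length of $u\in B$, we get $v_i(u)=\ell(i\cdot u)$ whenever the path from $i$ along $u$ uses only consistent edges. Call $i$ *bad* if this equality fails for some $u\in B$. For a given $u$ and a given step of $u$, each edge is used by at most one starting point. Hence
$$\mathbb E\,\#\{\text{bad }i\}\le r|B|\cdot6|G|\eta n=\frac n{t|B|}.$$

*Step 6: comparing with the test.* Given $M$ and $\ell$, the array $v$ is determined by the set of bad points and their views. Thus
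$$H(v\mid M)\le H(\ell\mid M)+2n\le(t+2)n. \tag{10}$$
Together with (4) and (7), this gives $H(Z)\le(h^*+3)n$. Together with (8), it gives $H(\ell\mid M)\ge(t-b-3)n$.

For $u\in B$, let $E_u=\{i:i\cdot u\ne i,\ \ell(i\cdot u)=\ell(i)\}$. The graph on $[n]$ with edges $\{i,i\cdot u\}$, $i\in E_u$, has at most $n-|E_u|/2$ components, and $\ell$ is constant on each. Describing $E_u$ takes at most $n$ bits, so
$$H(\ell\mid M)\le n+t\,(n-\mathbb E|E_u|/2).$$
It follows that $\mathbb E|E_u|\le2(b+4)n/t$.

If $i$ is not bad and lies in no $E_u$, then $v_i(u)=v_i(1)$ holds exactly when $i\cdot u=i$. Therefore
$$\mathbb E\varphi(Z)\le bn\Big(\mathbb E\operatorname{val}(T,\pi)+\frac{1+2|B|(b+4)}t\Big)\le(b\operatorname{val}(T)+1)\,n .$$
Adding the bound on $H(Z)$ proves item 2. ∎

### 4.3 Controlling the Stretch by Selection

We first write $\kappa$ as a difference of Hamming distances. Choose an integer $\Lambda\ge Cz_0$ such that $\Lambda k/2$ takes integer values. For a set $E$ of signals, let $\chi_E$ be the function on pairs that equals $1$ when exactly one member lies in $E$, and $0$ otherwise. For distinct signals $p,p'$, the function $\chi_{\{p\}}+\chi_{\{p'\}}-\chi_{\{p,p'\}}$ equals $2$ on the pair $\{p,p'\}$ and $0$ on all other pairs. So $\Lambda k$ is an integer combination of the functions $\chi_E$.

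Collecting positive and negative terms gives maps $g^+,g^-$ from signals to binary words of fixed lengths, with
$$\Lambda k(p,\tilde p)=d_H(g^+(p),g^+(\tilde p))-d_H(g^-(p),g^-(\tilde p)).$$
Let $\alpha(z)$ list $g^+$ of the input signals of $z$ and $g^-$ of its output signals. Let $\beta(z)$ list $g^+$ of the output signals and $g^-$ of the input signals. Both words have the same length $L$, and
$$d_H(\beta(z),\beta(\tilde z))-d_H(\alpha(z),\alpha(\tilde z))=\Lambda\kappa(z,\tilde z). \tag{11}$$

A *data letter* consists of two lists $x,y$ of $L$ pairs of bits, a list $e$ of $b$ pairs of bits, and a fixed number of padding bits. For a list $x$ of pairs and a binary word $\alpha$, let $x[\alpha]$ take bit number $\alpha_j\in\{0,1\}$ from pair $j$. For a control letter $z$ and a data letter $d$, define
$$f_+(z,d)=\big(x[\alpha(z)],\ y[\bar\beta(z)],\ e[1^{\varphi(z)}0^{b-\varphi(z)}]\big),\qquad f_-(z,d)=\big(x[\alpha(z)],\ y[\beta(z)],\ e[0^b]\big),$$
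where $\bar\beta$ is the bitwise complement of $\beta$.

For $n$-tuples $Z,D$ of control and data letters with any joint law, put
$$\Phi(Z,D)=H(Z,D)+H(Z,f_+)-H(Z,f_-)-H(D).$$

**Lemma 5.** *Every such pair satisfies $\Phi(Z,D)\le(h^*+L+b\operatorname{val}(T)+5)n$. For every action $\pi$ on $[n]$ there is a pair with uniform padding and $\Phi(Z,D)\ge(h^*+L+b\operatorname{val}(T,\pi)-2)n$.*

*Proof. (Forward direction.)* Take $Z$ from Lemma 4(1). There is a fixed permutation $\tau$ of $[Ln]$ with $\beta(Z)_j=\alpha(Z)_{\tau j}$ for all $j$. Choose $D$ independently of $Z$ as follows. Let $x$, the padding, and bit number $1$ of each pair of $e$ be jointly uniform. Let bit number $0$ of each pair of $e$ be zero, and put $y_j=x_{\tau j}$.

Then $y[\beta]$ rearranges $x[\alpha]$, while $y[\bar\beta]$ lists the other half of $x$. So $H(f_-\mid Z)=Ln$ and $H(f_+\mid Z)=2Ln+\mathbb E\varphi(Z)$. Hence $\Phi=(h^*+L)n+\mathbb E\varphi(Z)$.

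*(Converse direction.)* Put $Y=(x[\alpha],e[0^{bn}])$, and define the nonnegative numbers
$$\Delta_1=Ln-H(y[\bar\beta]\mid Y,Z),\qquad\Delta_2=H(y[\beta]\mid Y,Z).$$
Given $Z$, the word $f_+$ is determined by $Y$, $y[\bar\beta]$ and $\varphi(Z)$ further bits. Also $H(f_-\mid Z)=H(Y\mid Z)+\Delta_2$. Therefore
$$\Phi\le Ln+H(Z\mid D)+\mathbb E\varphi(Z)-\Delta_1-\Delta_2. \tag{12}$$

For each value of $D$, choose a self-coupling of the conditional law of $Z$ that attains its stretch. This gives a triple $(Z,\tilde Z,D)$ in which $(\tilde Z,D)$ has the law of $(Z,D)$. Let $I$ be the set of positions where $\beta$ and $\tilde\beta$ differ.

Conditioning on $\tilde Z$ lowers an entropy by at most $z_0n$. Discarding the positions outside $I$ then lowers it by at most $Ln-\mathbb E|I|$. Hence
$$H\big(y[\bar\beta]_I\mid Y,Z,\tilde Z\big)\ge\mathbb E|I|-\Delta_1-z_0n .$$
On the other hand, $y[\bar\beta]_I=y[\tilde\beta]_I$. The same entropy is therefore at most
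$$H(y[\tilde\beta]\mid\tilde Y,\tilde Z)+H(\tilde Y\mid Y,Z,\tilde Z)\le\Delta_2+\mathbb E\,d_H(\alpha,\tilde\alpha).$$
By (11), we obtain $\Lambda\,\mathbb E\kappa(Z,\tilde Z)\le\Delta_1+\Delta_2+z_0n$. Since $\Lambda\ge Cz_0$, this gives $C\,\mathbb E\kappa(Z,\tilde Z)\le\Delta_1+\Delta_2+n$.

Apply Lemma 4(2) to each conditional law of $Z$ given $D$, and average:
$$H(Z\mid D)+\mathbb E\varphi(Z)\le(h^*+b\operatorname{val}(T)+5)n+\Delta_1+\Delta_2 .$$
Substituting in (12) finishes the proof. ∎

We can now prove the main theorem.

**Theorem 4.** *No algorithm, given three block selectors with a common block length and a rational $\varepsilon>0$, computes to within $\varepsilon$ the least $c$ for which (1) holds for all $X$. For each fixed rational $\delta\in(0,1)$, the same is true if (1) is required only when $\dim_{\rm FS}(X)\ge1-\delta$. Consequently, the spectrum of three selectors is not computable from the selectors.*

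*Proof.* Given $T$ and $b$, carry out the constructions above, all of which are effective. A block consists of a control letter $z$ followed by a data letter $d$. Let $m$ be its length. Every binary word of length $m$ is a block. Choose the padding so that it fills at least a fraction $1-\delta$ of the block.

Define three selectors:

- $\mathcal S_1$ selects $z$ and $f_+(z,d)$;
- $\mathcal S_2$ selects $z$ and $f_-(z,d)$;
- $\mathcal S_3$ selects $d$.

The positions selected in $d$ depend only on $z$, which has already been read, and their number is fixed. So these are block selectors. Let $c$ and $c_\delta\le c$ be the two optimal constants.

Apply Lemma 1 to an arbitrary $X$. The path $P_{nm}$ consists of $n$ whole blocks, so it defines a pair $(Z,D)$ of $n$-tuples. Since outputs on blocks have fixed lengths, $\Phi(Z,D)/(nm)$ tends to $h_0+h_1-h_2-h_3$. Lemma 1(3) and Lemma 5 give
$$mc\le h^*+L+b\operatorname{val}(T)+5 .$$

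Conversely, take an action $\pi$, and let $X$ be a concatenation of independent copies of the $n$-block word from Lemma 5. As in Lemma 2, $X$ is almost surely regular. By Lemma 1, its profile satisfies $h_0+h_1-h_2-h_3=\Phi(Z,D)/(nm)$. The uniform padding gives $\dim_{\rm FS}(X)\ge1-\delta$. Taking the supremum over $\pi$ yields
$$mc_\delta\ge h^*+L+b\operatorname{val}(T)-2 .$$

An approximation of either constant to within $1/m$ thus determines $\operatorname{val}(T)$ to within $6/b$. Since $b$ is arbitrary, this contradicts Theorem 1. The last assertion follows from (2). ∎

**Corollary 1.** *No sound proof system with computably enumerable theorems proves every instance of (1), for block selectors, in which $c$ is rational and strictly larger than the optimal constant.*

*Proof.* The argument just given shows that, for any three block selectors of length $m$, the optimal constant is the supremum of
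$$\frac{H(A)+H(\mathcal S_1(A))-H(\mathcal S_2(A))-H(\mathcal S_3(A))}{nm}$$
over all random words $A$ of $n$ blocks. Enumerating rational laws approximates it from below. Such a proof system would approximate it from above, contradicting Theorem 4. ∎

### 4.4 Sharpness and Scope of the Main Theorem

Three selectors are necessary. If any one of the three selector terms is removed from (1), the best constant becomes computable by Theorem 2 and (2). The position of the terms also matters: if the term for $\mathcal S_1$ is placed on the right, with strong dimension, then Theorem 3 applies.

Theorem 4 concerns algorithms that receive the selectors as input. We do not exhibit a single triple whose optimal constant is a noncomputable real. Our selectors $\mathcal S_1$ and $\mathcal S_2$ also use the bits already read to choose later positions. The argument therefore does not cover periodic selection, and it leaves open the question of [21] on ordinary information inequalities.

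## References

[1] V. N. Agafonov. Normal sequences and finite automata. *Dokl. Akad. Nauk SSSR* 179 (1968), 255–256.

[2] Anonymous. Multi-user information theory is uncomputable. Preprint on GitHub, 2026.

[3] K. B. Athreya, J. M. Hitchcock, J. H. Lutz, E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM J. Comput.* 37 (2007).

[4] L. Bienvenu, H. Gimbert, S. Pulari. A Markov-chain characterization of finite-state dimension and a generalization of Agafonov's theorem. arXiv preprint, October 2025.

[5] C. Bourke, J. M. Hitchcock, N. V. Vinodchandran. Entropy rates and finite-state dimension. *Theoret. Comput. Sci.* 349 (2005).

[6] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[7] L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

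[8] I. Csiszár, J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.

[9] J. J. Dai, J. I. Lathrop, J. H. Lutz, E. Mayordomo. Finite-state dimension. *Theoret. Comput. Sci.* 310 (2004).

[10] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. in Appl. Math.* 29 (2002).

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383.

[12] J. Körner, K. Marton. Images of a set via two channels and their role in multi-user communication. *IEEE Trans. Inform. Theory* 23 (1977).

[13] A. Kozachinskiy, A. Shen. Automatic Kolmogorov complexity, normality, and finite-state dimension revisited. *J. Comput. System Sci.* 118 (2021).

[14] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.

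[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32 (1986).

[16] S. Nandakumar, S. Pulari, Akhil S. Finite-state relative dimension, dimensions of A. P. subsequences and a finite-state van Lambalgen's theorem. *Inform. and Comput.* (2024).

[17] C. P. Schnorr, H. Stimm. Endliche Automaten und Zufallsfolgen. *Acta Inform.* 1 (1972).

[18] J. Ziv, A. Lempel. Compression of individual sequences via variable-rate coding. *IEEE Trans. Inform. Theory* 24 (1978).

[19] Undecidability of bag query containment and unconditional linear information inequalities. arXiv:2612.24918.

[20] Diophantus strikes back: Undecidability of bag containment. arXiv:2612.33121.

[21] Universal linear images of entropy and rank cones. arXiv:2612.24922.

[22] The uncomputability of Gaussian network capacity. arXiv:2612.51166.

[23] The uncomputability of quantum capacity. arXiv:2612.19998.
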